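# Second-Order Stochastic Approximation of the Factors of a Generalized Canonical Correlation Analysis in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

We define a one-pass process which stores $O(pr)$ numbers and approximates the first $r$ factors of the generalized canonical correlation analysis of $N$ vectors of $\mathbb R^p$. The size $N$ is announced in advance, the within-set covariance matrices are invertible and the $r$ largest eigenvalues are simple and positive. For i.i.d. data with fourth moments, a version without tuning converges with probability one. At geometrically spaced times it differs from the exact sample factors by $o((\log N)^{1+\gamma}/N)$ for every $\gamma>0$. For well-conditioned sub-Gaussian data, with $r$ and the eigenvalue gaps fixed, $N\ge p^2$ and $\log^2N$ small compared with $p$, the mean squared difference is $O(p^2\log N/N^2)$. For the first factor, no one-pass method with at most $p^2$ bits has a smaller worst-case order. A bound is also given for non random data.

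**Key Words and Phrases:** Stochastic approximation, Canonical correlation analysis, Data streams, Memory lower bounds

**AMS Subject Classifications. Primary:** 62L20; **Secondary:** 62H20, 68W27.

## 1 Introduction

The general factors of the generalized canonical correlation analysis (gCCA) of Carroll (1968) are the leading eigenvectors of a matrix built from the covariance of a random vector in $\mathbb R^p$. Monnez (2008, Theorem 4) estimates $r$ of them from an i.i.d. stream with fourth moments, by a process of the type of Krasulina (1970). That process stores a $(p,p)$ matrix. The theorem gives convergence on an event whose probability it leaves open, and gives no rate.

Monnez and Skiredj (2021) prove almost sure convergence for a wider class of Oja-type processes. With linear memory, Bhatia et al. (2018) estimate the first generalized eigenvector at the rate $N^{-1/2}$ up to logarithms, and Li and Jordan (2022) obtain asymptotic normality. Gemp et al. (2022) treat several eigenvectors. The finest related bounds known to us have remainders, in squared error, of order $N^{-3/2}$ for strongly convex minimization (Li et al., 2022) and at best $N^{-4/3}$ for averaged principal component analysis (Pham et al., 2026).

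We ask how closely one pass with $O(pr)$ stored numbers can reproduce the factors of the sample itself. Assume that the within-set covariance matrices are invertible and that the $r$ largest eigenvalues are simple and positive.

- For i.i.d. data with fourth moments, our process converges with probability one. At prescribed, geometrically spaced times, its distance to the sample factors is almost surely $o((\log N)^{1+\gamma}/N)$ (Theorem 8). This is nearly the square of the sampling error.
- For sub-Gaussian data, with $r$, the conditioning and the gaps fixed, the mean squared distance is at most of order $(p+\log N)^2\log N/N^2$ once $N$ exceeds a multiple of $(p+\log N)\log N$ (Theorem 9).
- For $r=1$ and $N\ge p^2$, the order $p^2\log N/N^2$ is minimax for every division of the variables into sets, and every memory between a multiple of $p\log^2N$ bits and $p^2$ bits (Theorem 10, Corollary 11).
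- For non random data whose batch covariances are close enough to the overall covariance, the error is governed by the *squares* of the discrepancies (Theorem 5, Corollary 6).

The process differs from that of Monnez, and we prove nothing new about the latter. It must know in advance the times at which the factors are wanted. We exclude a tie between the $r^{th}$ eigenvalue and the next, where the $r^{th}$ factor is not identified.

Several ingredients are borrowed. The starting phase is a power method with inexact regressions (Hardt and Price, 2014; Ge et al., 2016). The main phase combines averaging (Polyak and Juditsky, 1992), accumulated residuals as in dual averaging (Nesterov, 2009), and geometrically growing batches (Frostig et al., 2015). We let the batches shrink again towards the end, and accumulate the two sides of the eigenvalue equation separately. Quadratic memory lower bounds are known for other questions in regression (Dagan et al., 2019; Sharan et al., 2019) and for adversarial streams (Price and Xun, 2024). Kacham and Woodruff (2024) study the top eigenvector of data read in random order.

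Section 2 fixes the setting. Sections 3 and 4 study the two phases, and Section 5 proves the lower bound. A prime denotes transposition, $\|\cdot\|$ the Euclidean or operator norm, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ the Hilbert-Schmidt norm and inner product. The sine of the angle between the lines spanned by $x$ and $y$ is $\delta(x,y)$.

## 2 Generalized canonical correlation analysis of a sample

The $p$ variables form $q\ge2$ sets. For a $(p,p)$ matrix $A$, let $A^\circ$ keep the $q$ diagonal blocks of $A$ and be zero elsewhere, so that $\|A^\circ\|\le\|A\|$. Given a covariance matrix $C$, put $D=C^\circ$ and $B=D^{-1}C$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $B$ and $v_1,\dots,v_p$ corresponding $D$-orthonormal eigenvectors. Put
$$\lambda_{p+1}=0,\qquad V=(v_1,\dots,v_r),\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r).$$
By Monnez (2008, Theorem 1), the general factor $\theta_l$ is proportional to $v_l$, and the canonical factors are proportional to its blocks. We therefore estimate directions. Suppose, for some $\kappa\ge1$:

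(H1) $D\ge\kappa^{-1}I$ *and* $\|C\|\le\kappa$.

(H2) $r\le\kappa$ *and* $\lambda_l-\lambda_{l+1}\ge1/\kappa$ *for* $l=1,\dots,r$.

The letters $K,c,K_0,K_1$ denote positive constants depending only on $\kappa$, which may change from one occurrence to the next. In proofs, $O(a)$ has norm at most $Ka$. The integer $\tau_0$ is large enough and depends only on $\kappa$. Under H1, $\lambda_1\le\kappa^2$ and the singular values of $V$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

Let $Z_1,\dots,Z_N$ be the data. A *batch* $J$ is a set of $n_J\ge2$ consecutive indices. Its mean is $\bar Z_J$ and its covariance matrix, with divisor $n_J-1$, is $C_J$. Put $D_J=C_J^\circ$ and $e_J=\|C_J-C\|$. For a fixed $(p,r)$ matrix $X$, the products $C_JX$ and $D_JX$ follow from the running sums of $Z_s$, $Z_s(Z_s'X)$ and $(Z_sZ_s')^\circ X$. This takes $O(pr)$ numbers and $O(pr)$ operations per observation.

For the whole sample we write $\bar Z,\hat C,\hat D,\hat e$. The eigenvalues $\hat\lambda_l$ and eigenvectors $\hat\theta_l$ of $\hat D^{-1}\hat C$ are the *sample* eigenvalues and factors.

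**Lemma 1** *Assume H1, H2 and $\hat e\le c$. If $l\le r$, $|\mu-\lambda_l|\le1/(4\kappa)$ and $x\neq0$, then*
$$\delta(x,\hat\theta_l)+|\mu-\hat\lambda_l|\le K\|(\hat C-\mu\hat D)x\|/\|x\|.$$
*In particular $\delta(\theta_l,\hat\theta_l)+|\lambda_l-\hat\lambda_l|\le K\hat e$.*

**Proof.** The Rayleigh quotients of $(C,D)$ and $(\hat C,\hat D)$ differ by at most $K\hat e\le1/(4\kappa)$. By the Courant-Fischer formula, so do the eigenvalues. Hence $|\mu-\hat\lambda_l|\le1/(2\kappa)\le|\mu-\hat\lambda_j|$ for $j\ne l$. Take the $\hat\theta_j$ to be $\hat D$-orthonormal and write $x=\sum a_j\hat\theta_j$. Then
$$\sum_j(\hat\lambda_j-\mu)^2a_j^2\le K\|(\hat C-\mu\hat D)x\|^2 ,$$
which bounds both $\sum_{j\ne l}a_j^2$ and $(\hat\lambda_l-\mu)^2\sum_ja_j^2$. For the last assertion take $x=v_l$ and $\mu=\lambda_l$. ■

For random data we shall use:

(H3) *The $Z_s$ are i.i.d. copies of $Z$, of covariance $C$, and $E[(u'(Z-EZ))^4]\le\kappa^2$ for $\|u\|=1$.*

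(H4) $E[\exp((u'(Z-EZ))^2/\kappa)]\le2$ *for* $\|u\|=1$, *and* $\|EZ\|\le\kappa p$.

The bound on $EZ$ serves only to count bits. For a random matrix $A$, let $[A]$ be the supremum of $E[(u'Ax)^2]^{1/2}$ over unit vectors $u,x$. Splitting $u$ and $x$ into blocks and using the Minkowski and Cauchy-Schwarz inequalities gives $[A^\circ]\le[A]$. Thus, for non random $X$,
$$E|AX|^2+E|A^\circ X|^2\le2p[A]^2|X|^2.\tag{1}$$

**Lemma 2** *Assume H3 and put $Y_s=Z_s-EZ$. For a batch of size $n$,*
$$n(C_J-C)=\sum_{s\in J}(Y_sY_s'-C)-U_J,\qquad EU_J=0,\quad[U_J]\le K.\tag{2}$$
*Hence $[C_J-C]^2\le K/n$ and $E[e_J^2]\le Kp^2/n$. Under H4 moreover, for $x\ge0$,*
$$P\Big(e_J>K\Big(\sqrt{\tfrac{p+x}{n}}+\tfrac{p+x}{n}\Big)\Big)\le Ke^{-x}.\tag{3}$$

**Proof.** The identity holds with $U_J=(n-1)^{-1}\sum_{s\ne t}Y_sY_t'$. Terms belonging to different unordered pairs are uncorrelated, so $[U_J]\le K$. For i.i.d. centered sub-Gaussian vectors, (3) holds with $\|n^{-1}\sum Y_sY_s'-C\|$ in place of $e_J$ (Wainwright, 2019, Theorem 6.5). The same theorem, applied to the single sub-Gaussian vector $\sqrt n\,\bar Y_J$, gives $n\|\bar Y_J\|^2\le K(p+x)$ with probability at least $1-Ke^{-x}$. The two bounds give (3). ■

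## 3 Stochastic approximation of a starting subspace

### 3.1 Definition

Choose integers $\tau\ge1$, $m\ge p$ and $h\ge1+\log p$, and put
$$L=\tau^2,\qquad\varepsilon=\tau^{-3},\qquad j_0=\tau h.$$
Call a batch *regular* if $e_J\le\varepsilon$.

The starting phase reads $Lj_0$ batches, of size $m$ unless otherwise stated. Draw a standard Gaussian $(p,r)$ matrix $\Gamma_0$ independent of the data. For $j=1,\dots,j_0$, start from $A=0$, apply
$$A\leftarrow A+\tau^{-1}(C_J\Gamma_{j-1}-D_JA)$$
to each of the next $L$ batches, and call the result $\Gamma_j$. This approximates the regressions of the $r$ variables $\Gamma_{j-1}'Z$ on each set. The phase returns $W=\Gamma_{j_0}(\Gamma_{j_0}'\Gamma_{j_0})^{-1/2}$.

### 3.2 Accuracy of the starting subspace

**Proposition 3** *Assume H1, H2 and $\tau\ge\tau_0$, and fix data whose starting batches are regular. Outside a set of values of $\Gamma_0$ of probability at most $\tau^{-2}e^{-2h}$, the matrix $Q=(W'V)^{-1}$ exists and*
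$$W=VQ+O(\varepsilon),\qquad\|Q\|+\|Q^{-1}\|\le K.\tag{4}$$
*Moreover $\|\Gamma_j\|\le K^{j_0}$ for all $j$, and the least singular value of $\Gamma_{j_0}$ is at least $K^{-j_0}$.*

When these conclusions hold we say that *the start succeeds*.

**Proof.** By linearity $\Gamma_j=B_j\Gamma_{j-1}$, where $B_j$ depends only on the data. It results from $L$ steps, starting at $0$, of the recursion
$$\tilde B-B\ \leftarrow\ (I-\tau^{-1}D_J)(\tilde B-B)+\tau^{-1}(C_J-D_JB).$$
Here $\|I-\tau^{-1}D_J\|\le1-c/\tau$ and $C_J-D_JB=O(\varepsilon)$. Therefore $B_j-B=O(e^{-c\tau}+\varepsilon)=O(\varepsilon)$.

We now use the classical graph transform. In the basis $(v_i)$, split after the $r^{th}$ coordinate, write
$$\Gamma_j=\begin{pmatrix}a_j\\b_j\end{pmatrix},\qquad B_j=\begin{pmatrix}\Lambda+E_{11}&E_{12}\\E_{21}&\Lambda_-+E_{22}\end{pmatrix}.$$
Here $\|\Lambda_-\|=\lambda_{r+1}$, and the blocks $E_{ab}$ depend on $j$ and have norm at most $\varepsilon_1=K\varepsilon$. Put $T_0=0$ and
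$$\Phi_j=\Lambda+E_{11}+E_{12}T_{j-1},\quad T_j=\big(E_{21}+(\Lambda_-+E_{22})T_{j-1}\big)\Phi_j^{-1},\quad\Psi_j=\Lambda_-+E_{22}-T_jE_{12}.$$
Let $\beta=2\kappa\varepsilon_1\le1$. If $\|T_{j-1}\|\le\beta$, then $\|\Phi_j^{-1}\|\le(\lambda_r-2\varepsilon_1)^{-1}$ and, by H2,
$$\|T_j\|\le\frac{\varepsilon_1+(\lambda_{r+1}+\varepsilon_1)\beta}{\lambda_r-2\varepsilon_1}\le\beta .$$
So for all $j$ we have $\|T_j\|\le\beta$, $\|\Psi_j\|\le\lambda_{r+1}+2\varepsilon_1$ and $\|\Psi_j\|\|\Phi_j^{-1}\|\le e^{-c}$.

With $z_j=b_j-T_ja_j$, substitution gives $z_j=\Psi_jz_{j-1}$ and $a_j=\Phi_ja_{j-1}+E_{12}z_{j-1}$. Hence $a_{j_0}=\Phi_{j_0}\cdots\Phi_1(a_0+\Upsilon b_0)$ for a matrix $\Upsilon$ depending only on the data, and
$$\|b_{j_0}a_{j_0}^{-1}\|\le\beta+e^{-cj_0}\|b_0\|\,\|(a_0+\Upsilon b_0)^{-1}\|.$$

The columns of $a_0+\Upsilon b_0$ are i.i.d. centered Gaussian vectors with covariance at least $\kappa^{-1}I$. Each row of the inverse of a standard Gaussian $(r,r)$ matrix has a norm distributed as $1/|\mathcal N(0,1)|$. So, with probability at least $1-K/t$,
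$$\|(a_0+\Upsilon b_0)^{-1}\|\le t,\qquad\|\Gamma_0\|\le t\sqrt p .$$
Take $t=e^{cj_0/4}$. For $\tau\ge\tau_0$ we have $K/t\le\tau^{-2}e^{-2h}$ and $\sqrt p\,e^{-cj_0/2}\le\varepsilon$. Then $\Gamma_{j_0}a_{j_0}^{-1}=V+O(\varepsilon)$, so $W=VQ_0+O(\varepsilon)$ with $\|Q_0\|+\|Q_0^{-1}\|\le K$. From $W'W=I$ we get $Q=Q_0+O(\varepsilon)$, which is (4). The last assertions follow from $\|B_j\|\le K$ and $\|a_{j_0}^{-1}\|\le K^{j_0}t$. ■

## 4 Stochastic approximation of the sample factors

### 4.1 Definition of the main recursion

The main phase reads batches of sizes $n_1,\dots,n_\nu$, with matrices $C_k,D_k$ and errors $e_k$. Put $t_k=n_1+\dots+n_k$ and $n_{\nu+1}=n_\nu$. Starting from $X_1=W$ and $S_0=G_0=H_0=0$, define
$$S_k=S_{k-1}+n_kX_k,\qquad G_k=G_{k-1}+n_kC_kX_k,\qquad H_k=H_{k-1}+n_kD_kX_k,$$
$$\Lambda_k=(W'H_k)^{-1}W'G_k,\qquad R_k=G_k-H_k\Lambda_k,\qquad X_{k+1}=\frac{S_k}{t_k}+\frac{R_k}{\tau n_{k+1}}.$$
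The output consists of the eigenvalues $\mu_1>\dots>\mu_r$ of $\Lambda_\nu$ and the vectors $x_l=S_\nu y_l$, where $y_l$ is an eigenvector of $\Lambda_\nu$ for $\mu_l$. Its error is
$$\Delta_N=\min\Big\{1,\ \max_{l\le r}\big(\delta(x_l,\hat\theta_l)+|\mu_l-\hat\lambda_l|\big)\Big\}.$$
If an operation is undefined, the output is arbitrary and we set $\Delta_N=1$. The process stores $O(pr)$ numbers. Since $n_k\ge p$, it uses $O(pr)$ operations per observation on average.

The batch sizes first rise and then fall. Suppose that the starting phase ends at time $N_0$ and that $T=L+\lfloor(N-N_0)/m\rfloor$ exceeds $2L$. Write $T=\sum\beta_i2^i$ in base two, and let $i_0$ be the largest integer with $\lfloor T/2^{i_0}\rfloor>2L$. The schedule is:

- *ascent:* one batch of size $Lm$, then $L$ batches of size $2^im$ for $i=0,\dots,i_0-1$;
- *summit:* $\lfloor T/2^{i_0}\rfloor-2L$ batches of size $2^{i_0}m$, a number at most $2L+1$;
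- *descent:* $L+\beta_i$ batches of size $2^im$ for $i=i_0-1,\dots,0$.

The sizes add up to $(T-L)m$. In the *complete version*, the first starting batch begins at $Z_1$ and is lengthened by fewer than $m$ observations, so that every observation is read. We also allow the schedule to stop early, at any $\nu\ge2$.

Each size of the descent is used at least $L$ times before the next one. In all cases we therefore have $\nu\le KL\log N$ and
$$n_{k+1}\le\min(2n_k,\ t_k/L),\qquad n_1\le Ln_k,\qquad n_i\le2^{1+(k-i)/L}n_k\quad(2\le i\le k).\tag{5}$$

### 4.2 Principle of the analysis

The sums $G_\nu$ and $H_\nu$ stand in for $\hat CS_\nu$ and $\hat DS_\nu$, which are not available in one pass. The substitution would be exact, apart from centering and the observations outside the main batches, if $X_k$ were constant. Its error is thus a sum of products of two small quantities. The recursion keeps the residual $R_k$ at the noise level of the current batch, and the descent brings this level down to that of a batch of size $m$.

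Suppose that the start succeeds. Replacing $X_1$ by $WQ^{-1}$ multiplies $X_k,S_k,G_k,H_k,R_k$ on the right by $Q^{-1}$, conjugates $\Lambda_k$, and leaves the output unchanged. We make this replacement in the analysis. Then $X_1=V+O(\varepsilon)$ and $W'X_1=W'V$. As $W'R_k=0$, we have $W'(X_k-V)=0$ for all $k$.

Put $\bar X_0=X_1$, $d_0=\varepsilon$ and, for $k\ge1$,
$$\bar X_k=\frac{S_k}{t_k},\qquad u_k=|\bar X_k-V|,\qquad d_k=\frac{|G_k-CS_k|+|H_k-DS_k|}{t_k},$$
$$f_k=|(C_k-C)\bar X_{k-1}|+|(D_k-D)\bar X_{k-1}|.$$
Let $\Omega_k$ be the event that the start succeeds and the first $k$ main batches are regular.

**Lemma 4** *Assume H1, H2 and $\tau\ge\tau_0$. On $\Omega_k$, $1\le k\le\nu$, the recursion is defined up to $X_{k+1}$, we have $|X_i-V|\le1/\tau$ for $i\le k+1$, and*
$$u_k\le K(|R_k|/t_k+d_k),\qquad u_k+|\Lambda_k-\Lambda|\le K\varepsilon,\tag{6}$$
$$|R_k|\le K\sum_{i\le k}(1-c/\tau)^{k-i}n_i(f_i+d_{i-1}).\tag{7}$$
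*If $t_\nu\ge N/2$, then on $\Omega=\Omega_\nu\cap\{\hat e\le\varepsilon\}$,*
$$\Delta_N\le K(\xi/N+\hat e\,u_\nu),\qquad\xi=|R_\nu|+|M_C|+|M_D|+|FV|+|F^\circ V|,\tag{8}$$
*where*
$$M_C=\sum_{k\le\nu}n_k(C_k-C)(X_k-V),\qquad F=t_\nu(\hat C-C)-\sum_{k\le\nu}n_k(C_k-C),$$
*and $M_D$ is defined like $M_C$ with $D_k-D$.*

**Proof.** Put $\mathcal LY=CY-DY\Lambda$ and $\Pi=I-DVV'$. Let $Y$ have columns $Y^1,\dots,Y^r$ and satisfy $W'Y=0$. By (4), each $Y^l$ is at distance at least $\|Y^l\|/2$ from the span of $V$. Therefore
$$-\langle Y,\Pi\mathcal LY\rangle=\sum_{l\le r}\sum_{j>r}(\lambda_l-\lambda_j)(v_j'DY^l)^2\ge c|Y|^2.\tag{9}$$

We argue by induction on $k$. Suppose that $|X_i-V|\le1/\tau$ for $i\le k$, which is true for $k=1$. For $i\le k$ we then have $u_i\le1/\tau$ and $d_i+f_i\le K\varepsilon$. By (4), $W'H_i/t_i=Q'+O(1/\tau)$ has a bounded inverse, and
$$\Pi_i:=I-H_i(W'H_i)^{-1}W'=\Pi+O(1/\tau).$$
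Since $\mathcal LV=0$,
$$(G_i-H_i\Lambda)/t_i=\mathcal L(\bar X_i-V)+O(d_i).$$
Multiplying this by $(W'H_i/t_i)^{-1}W'$ gives $\Lambda_i-\Lambda=O(u_i+d_i)$. Multiplying it by $\Pi_i$ gives
$$R_i/t_i=\Pi\mathcal L(\bar X_i-V)+O(u_i/\tau+d_i).$$
By (9), $u_i\le K(|R_i|/t_i+d_i)$.

Let $i<k$. As $\Pi_{i+1}H_{i+1}=0$ and $\Pi_{i+1}R_i=R_i$,
$$\begin{aligned}R_{i+1}&=\Pi_{i+1}(G_{i+1}-H_{i+1}\Lambda_i)\\&=R_i+\tau^{-1}\Pi_{i+1}(C_{i+1}R_i-D_{i+1}R_i\Lambda_i)+n_{i+1}\Pi_{i+1}(C_{i+1}\bar X_i-D_{i+1}\bar X_i\Lambda_i).\end{aligned}$$
The first two terms sum to $R_i+\tau^{-1}\Pi\mathcal LR_i+O(\tau^{-2}|R_i|)$, whose norm is at most $(1-c/\tau)|R_i|$ by (9). By (5), the third has norm at most
$$Kn_{i+1}(f_{i+1}+u_i+d_i)\le Kn_{i+1}(f_{i+1}+d_i)+K\tau^{-2}|R_i|.$$
Together with $|R_1|\le Kn_1\varepsilon$, this proves (7), with a smaller $c$.

Since $L=\tau^2$, (5) also gives
$$\sum_{2\le i\le k}(1-c/\tau)^{k-i}n_i^a\le K\tau\,n_{k+1}^a\qquad(a=\tfrac12,\ 1).\tag{10}$$
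Hence $|R_k|\le K\varepsilon\tau^2n_{k+1}\le K\varepsilon t_k$, and (6) follows. Moreover $|X_{k+1}-V|\le K\tau^{-2}\le1/\tau$, which closes the induction.

For (8), the definitions give the identity
$$\hat CS_\nu=G_\nu-M_C+FV+t_\nu(\hat C-C)(\bar X_\nu-V),$$
and the same identity holds with $\hat D,D,H_\nu,M_D,F^\circ$. Thus
$$|\hat C\bar X_\nu-\hat D\bar X_\nu\Lambda_\nu|\le K(\xi/N+\hat e\,u_\nu).$$
By (6), H2 and Gershgorin's theorem, $\Lambda_\nu$ has real simple eigenvalues $\mu_l=\lambda_l+O(\varepsilon)$. Apply the matrix on the left side to $y_l$, note that $\|\bar X_\nu y_l\|\ge c\|y_l\|$, and use Lemma 1. ■

### 4.3 Accuracy for non random data

In this paragraph the data are fixed and we take $C=\hat C$. The discrepancy of a batch is $g_J=\|C_J-\hat C\|+\|\bar Z_J-\bar Z\|$.

**Theorem 5** *Assume that $\hat C$ satisfies H1 and H2. Run the complete version with $\tau=\tau_0$ and $N\ge K_0mh$, and suppose that every batch is regular. With probability at least $1-e^{-2h}$ over $\Gamma_0$,*
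$$\Delta_N\le\frac KN\Big(\sum_Jn_Jg_J^2+mh+\log N\Big),$$
*the sum being over all batches.*

**Proof.** For $K_0$ large, the schedule exists and $t_\nu\ge N/2$. Suppose that the start succeeds, and put $\mathcal E=m+\sum_kn_ke_k^2$. We have $f_k\le Ke_k$ and $d_k\le Kt_k^{-1}\sum_{i\le k}n_ie_i$. The weighted Hardy inequality (Hardy et al., 1952, Theorem 332) reads
$$\sum_kn_k\Big(t_k^{-1}\sum_{i\le k}n_ie_i\Big)^2\le4\sum_kn_ke_k^2 .$$
With $n_{k+1}\le2n_k$, it gives $\sum_kn_k(f_k+d_{k-1})^2\le K\mathcal E$.

By (5) and (7), $|R_k|/\sqrt{n_{k+1}}$ is bounded by the convolution of $\sqrt{n_k}(f_k+d_{k-1})$ with a geometric sequence of sum at most $K$. Young's inequality yields $\sum_k|R_k|^2/n_{k+1}\le K\mathcal E$. By (6) and the definition of $X_{k+1}$, it follows that $\sum_kn_k|X_k-V|^2\le K\mathcal E$. The Cauchy-Schwarz inequality now gives $|M_C|+|M_D|\le K\mathcal E$. As $n_\nu=m$, we also have $|R_\nu|\le K\sqrt{m\mathcal E}\le K\mathcal E$.

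Let $\nu_1\le K(h+\log N)$ be the total number of batches. The decomposition of the variance within and between batches is
$$\sum_J(n_J-1)(C_J-\hat C)=(\nu_1-1)\hat C-\sum_Jn_J(\bar Z_J-\bar Z)(\bar Z_J-\bar Z)'.$$
The starting batches contribute $O(mh)$ to the left side. Hence $\|F\|\le K(mh+\log N)+\sum_Jn_Jg_J^2$. Apply (8) with $\hat e=0$. ■

For instance, if the batches are regular and $g_J$ is at most of order $n_J^{-\alpha}$ with $0<\alpha<1/2$, the error for fixed $m,h$ is at most of order $N^{-2\alpha}$. A shuffled data file gives the following bound.

**Corollary 6** *Assume that $\hat C$ satisfies H1 and H2, that $\|Z_s-\bar Z\|^2\le\kappa p$ for all $s$, and that $N\ge K_0p\log^2N$. Read the data in uniformly random order, by the complete version with $\tau=\tau_0$, $m=\lceil K_1p\log N\rceil$ and $h=\lceil1+\log N\rceil$. Then $\Delta_N\le Kp\log^2N/N$ with probability at least $1-KN^{-2}$.*

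**Proof.** Consider a finite family of symmetric $(p+1,p+1)$ matrices with mean zero, norms at most $a$, and mean square of norm at most $b$. The sum of $n$ of them drawn without replacement has norm above $t$ with probability at most $2(p+1)\exp(-t^2/(2nb+2at/3))$ (Tropp, 2012; Gross and Nesme, 2010).

Apply this to the matrices $w_sw_s'$ minus their mean, where $w_s$ is $Z_s-\bar Z$ with a last coordinate $1$ appended. Here $a,b\le Kp$. With the stated probability, $g_J^2\le Kp\log N/n_J$ for every batch. For $K_1$ large all batches are then regular. There are at most $K\log N$ of them, and Theorem 5 applies. ■

### 4.4 Convergence for i.i.d. data

From now on $C$ is the covariance matrix of $Z$. Let $N_*=N-t_\nu$ be the number of observations outside the main batches.

**Proposition 7** *Assume H1, H2, H3, $\tau\ge\tau_0$ and $N_*\le N/2$. Then*
$$E[\xi^21_\Omega]\le Km(\tau^2n_\nu+m\nu+N_*),\qquad E[u_\nu^21_\Omega]\le Km/N.$$

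**Proof.** The matrices $X_i1_{\Omega_{i-1}}$ and $\bar X_{i-1}1_{\Omega_{i-1}}$ are bounded and independent of the $i^{th}$ batch. On $\Omega_k$, the difference $G_k-CS_k$ equals the martingale $\sum_{i\le k}n_i(C_i-C)X_i1_{\Omega_{i-1}}$, and likewise for $H_k-DS_k$. By (1) and Lemma 2,
$$E[d_k^21_{\Omega_k}]\le Kp/t_k,\qquad E[f_k^21_{\Omega_k}]\le Kp/n_k.$$

In (7), the term $i=1$ is at most $Km$ on $\Omega_k$. For $i\ge2$, the variable $n_i(f_i+d_{i-1})1_{\Omega_k}$ has $L^2$ norm at most $K\sqrt{pn_i}$. Minkowski's inequality, (10) and $p\le m$ give
$$E[|R_k|^21_{\Omega_k}]\le K\tau^2mn_{k+1}.$$
By (5), (6) and the definition of $X_{k+1}$,
$$E[u_k^21_{\Omega_k}]\le Km/t_k,\qquad E[|X_{k+1}-V|^21_{\Omega_k}]\le Km/n_{k+1}.$$
The last bound also holds for $k=0$, because $\varepsilon^2\le m/n_1$.

After the same insertion of indicators, $M_C$ and $M_D$ are martingale sums. Each increment has second moment at most $Kpn_k\cdot m/n_k$. So $E[(|M_C|^2+|M_D|^2)1_\Omega]\le Kpm\nu$.

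Finally, by (2),
$$F=\sum_{s\text{ outside the main batches}}(Y_sY_s'-C)-U_{\{1,\dots,N\}}+\sum_{J\text{ main}}U_J-N_*(\hat C-C).$$
Each of the two sums has independent centered terms, so $[F]^2\le K(N_*+\nu)$. Inequality (1) bounds $FV$ and $F^\circ V$. ■

We now treat an infinite stream, with no parameter depending on the law of $Z$. Prescribe an infinite set $\mathcal T$ of reporting times, each at least $a>1$ times the preceding one. Put
$$\ell_1=2,\qquad\ell_{j+1}=2^{\ell_j},\qquad g(N)=\log N\,(\log\log N)^2 .$$
Run number $j$ begins after observation $\ell_j$, with a fresh $\Gamma_0$ and with $\tau=j$, $m=pj^{11}$, $h=\lceil1+\log p\rceil$. It serves the times $N\in\mathcal T$ with $\ell_{j+1}\le N<\ell_{j+2}$. For each of them, the descent stops before the first batch of size less than $mg(N)$. Between reporting times the last output is kept. The restarts are a theoretical device, used only to dispense with the knowledge of $\kappa$.

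At most two runs are active at any time. Within a run, all reporting times share the starting phase and follow the same ascent. Since $T<(4L+2)2^{i_0}$, the computation for $N$ leaves the ascent no earlier than time $N/6$. At time $n$, separate copies are thus needed only for $\mathcal T\cap[n,6n]$. The storage remains $O(pr)$, with a constant depending only on $a$.

**Theorem 8** *Let the data be i.i.d. with finite fourth moments. Assume that $D$ is invertible and that $\lambda_1>\dots>\lambda_r>\lambda_{r+1}$. Then, for every $\gamma>0$, as $N\to\infty$ in $\mathcal T$,*
$$\Delta_N=o\Big(\frac{(\log N)^{1+\gamma}}N\Big)\ \text{ almost surely},\qquad\Delta_N=o_P\Big(\frac{(\log N)^{1/2+\gamma}}N\Big).$$
*In particular, with probability one, $\delta(x_l,\theta_l)\to0$ and $\mu_l\to\lambda_l$ for $l=1,\dots,r$.*

**Proof.** H1, H2 and H3 hold for some $\kappa$. In this proof constants may also depend on $p$ and $a$. For large $N$, the index $j$ of its run satisfies $\tau_0\le j\le K\log\log N$, the schedule exists, and $mg(N)\le n_\nu<2mg(N)$. Since $\ell_j\le\log_2N$,
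$$N_*\le\log_2N+\tau^3hm+KLmg(N)\le N/2.$$

By Lemma 2, a batch of run $j$ is irregular with probability at most $Kj^6/n_J$. Over the starting phase and the common ascent, $\sum1/n_J\le Kj^3/m$. By Proposition 3, the probability that one of these batches is irregular or that the start fails is at most $Kj^{-2}$.

Over the summit and descent belonging to $N$, $\sum1/n_J\le Kj^2/(mg(N))$. The probability that one of these batches is irregular, or that $\hat e>\varepsilon$, is therefore at most $K/g(N)$. The $i^{th}$ reporting time has logarithm at least $(i-1)\log a$, so these bounds are summable over large $N\in\mathcal T$. By the Borel-Cantelli lemma, almost surely $\Omega$ holds for all large $N\in\mathcal T$.

Proposition 7 and Lemma 2 give
$$E[\xi^21_\Omega]\le Kj^{25}g(N),\qquad E[Nu_\nu^21_\Omega]\le Kj^{11},\qquad E[N\hat e^2]\le K.$$
With (8), these bounds prove the statement in probability. By Markov's inequality and the Borel-Cantelli lemma, they also show that almost surely $\xi$, $Nu_\nu^2$ and $N\hat e^2$ are eventually below $(\log N)^{1+\gamma/2}$. Then (8) gives the almost sure rate. The last assertion follows from Lemma 1. ■

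Along $\mathcal T$, the estimated directions and eigenvalues therefore have the same limit law, on the scale $N^{-1/2}$, as those of the sample. Under H4 we also obtain the dependence on the dimension.

**Theorem 9** *Assume H1 to H4 and $N\ge K_0(p+\log N)\log N$. The complete version with $\tau=\tau_0$, $m=\lceil K_1(p+\log N)\rceil$ and $h=\lceil1+\log N\rceil$ satisfies*
$$E[\Delta_N^2]\le K\,\frac{(p+\log N)^2\log N}{N^2}.$$
*The same bound holds for a rounded version which stores at most $Kp\log^2N$ bits.*

**Proof.** Use (3) with $x=3\log N$, and Proposition 3. For $K_1$ large, there is an event of probability at least $1-KN^{-2}$ on which all batches are regular, $\Omega$ holds, $\hat e^2\le Km/N$ and $\max_s\|Z_s\|\le N^3$. Here $n_\nu=m$, $\nu\le K\log N$ and $N_*\le Km\log N$. As $\Delta_N\le1$, the bound follows from (8) and Proposition 7.

For the rounding, work on the same event. By Proposition 3 and Lemma 4, all numbers stored by the exact process are at most $N^K$ in absolute value. Apart from polynomial operations, the process computes only $(\Gamma_{j_0}'\Gamma_{j_0})^{-1/2}$, the inverses of the $W'H_k$, and the eigenelements of $\Lambda_\nu$. The matrices inverted have least singular value at least $N^{-K}$. The matrix $\Lambda_\nu$ is conjugate by $Q$ to $\Lambda+O(\varepsilon)$, whose eigenvalues are separated. Hence the update for each batch, and the output map, are $N^K$-Lipschitz within distance $N^{-K}$ of the exact values.

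Round every stored number to a grid of mesh $\rho$ after each observation, and stop in case of overflow. Over one batch, a deviation $z$ from the exact process becomes at most $N^K(z+\rho)$. There are at most $K\log N$ batches. Taking $\log(1/\rho)$ to be a large multiple of $\log^2N$ keeps all deviations in the Lipschitz range and changes the error by at most $N^{-2}$. Each stored number then takes at most $K\log^2N$ bits. ■

## 5 Lower bound for one-pass processes

A *one-pass process with $b$ bits* has states $\mathsf s_n\in\{0,1\}^b$ and a nonzero output $x$ given by
$$\mathsf s_0=\phi_0(\omega),\qquad\mathsf s_n=\phi_n(\mathsf s_{n-1},Z_n,\omega),\qquad x=\psi(\mathsf s_N,\omega).$$
The seed $\omega$ is independent of the data. The measurable maps $\phi_n,\psi$ are arbitrary and may depend on $N$. In the next theorem and its proof, all constants are absolute.

**Theorem 10** *Let $p\ge4$ variables be divided in any way into $q\ge2$ sets, and let $N\ge K_0p$. For every one-pass process with $b\le p^2$ bits, there is a centered Gaussian law, satisfying H1 to H4 with $r=1$ and $\kappa=4$, under which*
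$$E[\delta^2(x,\hat\theta_1)]\ge c\,\frac{p^2\log(N/p)}{N^2}.$$

The idea is that each observation enters $\hat\theta_1$ multiplied by an unknown matrix. The process can learn that matrix only from its memory and from the observations still to come.

**Proof.** We prove the bound on average over a random law. We may therefore fix $\omega$.

*Step 1: the laws.* Take one variable $y_1$ from the first set and one variable $y_2$ from the second, with variances $1$ and correlation $1/2$. The other $d=p-2$ variables form an independent vector $w\sim\mathcal N(0,\Sigma)$. Let $\pi$ be the projection on these $d$ coordinates, which inherit the division into sets.

Let $\Theta=2I+A$, where $A$ is a symmetric $(d,d)$ matrix. Its $d_*=d(d+1)/2$ upper entries are independent and uniform on $[-\alpha,\alpha]$, conditioned on $\|A\|\le1/20$. Before conditioning, $E\|A\|\le K\alpha\sqrt d$ (Vershynin, 2018, Corollary 4.4.8). Choose $\alpha=c/\sqrt d$ so that the condition has probability at least $1/2$. Put
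$$\Sigma=3(\Theta^{-1})^\circ-\Theta^{-1},\qquad\text{so that}\qquad\tfrac32\Sigma^\circ-\Sigma=\Theta^{-1}.$$
Then $\|\Sigma-I\|\le4\|\Theta^{-1}-I/2\|\le1/10$. Hence $\lambda_1=3/2$ and $\lambda_2\le11/9$, and H1 to H4 hold with $\kappa=4$. The vector $v=v_1$ has entries $1/\sqrt2$ at $y_1,y_2$, and $\pi v=\pi Dv=0$.

*Step 2: linearization.* Suppose $\hat e\le c$. By Lemma 1 we can scale $\hat\theta_1$ as $v+a$, with $v'a=0$ and $\|a\|+|\hat\lambda_1-\frac32|\le K\hat e$. Applying $\pi$ to $(\hat C-\hat\lambda_1\hat D)(v+a)=0$ gives
$$\pi a=\Theta\pi(\hat C-\tfrac32\hat D)v+O(\hat e^2).$$
Let $\tilde a$ be the projection of $\pi x/(v'x)$ on the unit ball, with $\tilde a=0$ if $v'x=0$. Then, in all cases,
$$\|\tilde a-\Theta\pi(\hat C-\tfrac32\hat D)v\|\le K\big(\delta(x,\hat\theta_1)+\hat e^2\big).$$
Indeed, if $\hat e$ and $\delta(x,\hat\theta_1)$ are both below a small constant, then $\|\tilde a-\pi a\|\le K\delta(x,\hat\theta_1)$. Otherwise it suffices that the left side is at most $1+K\hat e$.

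The variables $\zeta=(y_1+y_2)/\sqrt3$ and $\chi=y_1-y_2$ are independent standard normal. The $i^{th}$ coordinate of $\pi(ZZ'-\frac32(ZZ')^\circ)v$ is $w^i(y_1+y_2-\frac32y_k)/\sqrt2$ if $w^i$ belongs to set $k\in\{1,2\}$, and $w^i(y_1+y_2)/\sqrt2$ otherwise. This vector is thus $A_1w\zeta+A_2w\chi$ for fixed diagonal matrices $A_1,A_2$, with $A_1\ge I/4$. Put
$$a^*=\frac1N\,\Theta\sum_{s\le N}(A_1w_s\zeta_s+A_2w_s\chi_s).$$
By (1) and (2), $a^*$ differs from $\Theta\pi(\hat C-\frac32\hat D)v$ by at most $Kp/N^2$ in mean square. By (3), $E[\hat e^4]\le Kp^2/N^2$. Therefore
$$E\|\tilde a-a^*\|^2\le KE[\delta^2(x,\hat\theta_1)]+Kp^2/N^2.\tag{11}$$

*Step 3: an orthogonal decomposition.* Let $\mathcal F_n$ be generated by $\Theta$, all the pairs $(w_s,\chi_s)$ for $s\le N$, and $\zeta_1,\dots,\zeta_n$. For $1\le i\le N/(2d)$, put $n=N-2di$ and $J=\{n+1,\dots,n+2d\}$, and define
$$\mathcal D_i=E[\tilde a-a^*\mid\mathcal F_{n+2d}]-E[\tilde a-a^*\mid\mathcal F_n].$$
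These martingale increments are orthogonal, so
$$E\|\tilde a-a^*\|^2\ge\sum_iE\|\mathcal D_i\|^2.\tag{12}$$

Fix $i$, and let $\mathcal G\subset\mathcal F_n$ be generated by $\mathsf s_n$ and the $(w_s,\chi_s)$ for $s>n$. The vector $\tilde a$ is a function of these variables and of $(\zeta_s)_{s>n}$. The latter are standard normal and independent of $\mathcal F_n$. So the contribution of $\tilde a$ to $\mathcal D_i$ is measurable with respect to $\mathcal G$ and $\zeta_J=(\zeta_s)_{s\in J}$.

The contribution of $a^*$ is $N^{-1}\Theta\Xi\zeta_J$, where $\Xi$ is the $\mathcal G$-measurable $(d,2d)$ matrix with columns $A_1w_s$, $s\in J$. Its best approximation given $\mathcal G$ and $\zeta_J$ is $N^{-1}E[\Theta\mid\mathcal G]\,\Xi\zeta_J$. If $\sigma$ is the $d^{th}$ singular value of $\Xi$, we obtain
$$N^2E\|\mathcal D_i\|^2\ge E\big[\sigma^2\,|\Theta-E[\Theta\mid\mathcal G]|^2\big].\tag{13}$$

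*Step 4: the remaining uncertainty.* Let $\operatorname{Ent}$ denote the differential entropy of the $d_*$ upper entries of a symmetric matrix. By construction, $\operatorname{Ent}(\Theta)\ge d_*\log(2\alpha)-\log2$.

Let $n'=N-n=2di$. Cut $[-\alpha,\alpha]^{d_*}$ into at most $(K\alpha\sqrt{n'})^{d_*}$ cubes of side at most $1/\sqrt{n'}$. For two parameters $\Theta_1,\Theta_2$ in the same cube, the Kullback-Leibler divergence between the laws of $(w_s,\chi_s)_{s>n}$ is at most
$$Kn'|\Sigma_1-\Sigma_2|^2\le Kn'|\Theta_1-\Theta_2|^2\le Kd^2.$$
By convexity, the mutual information between $\Theta$ and these observations, given the cube, is at most $Kd^2$. By the chain rule, the mutual information between $\Theta$ and $\mathcal G$ is at most
$$b\log2+d_*\log(K\alpha\sqrt{n'})+Kd^2 .$$
Since $b\le p^2\le8d_*$, it follows that $\operatorname{Ent}(\Theta\mid\mathcal G)\ge d_*\log(c/\sqrt{n'})$.

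The pseudoinverse of a standard Gaussian $(d,2d)$ matrix, $d\ge2$, has expected norm at most $e\sqrt{2/d}$ (Halko et al., 2011, Proposition 10.2). Hence $E[\log\sigma]\ge-\log E[\sigma^{-1}]\ge\log(c\sqrt d)$. As $\sigma$ is $\mathcal G$-measurable and conditioning reduces entropy,
$$\operatorname{Ent}\big(\sigma(\Theta-E[\Theta\mid\mathcal G])\big)\ge\operatorname{Ent}(\Theta\mid\mathcal G)+d_*E[\log\sigma]\ge d_*\log\big(c\sqrt{d/n'}\big).$$
A random vector of $\mathbb R^{d_*}$ with entropy $\mathcal H$ has second moment at least $d_*e^{2\mathcal H/d_*}/(2\pi e)$, because the Gaussian law maximizes entropy (Cover and Thomas, 2006, Chapter 8). So (13) gives
$$N^2E\|\mathcal D_i\|^2\ge cd^3/n'\ge cd^2/i.$$

Summing in (12) and using (11), we get
$$KE[\delta^2(x,\hat\theta_1)]\ge\big(c\log(N/(2d))-K\big)\,p^2/N^2 .$$
For $K_0$ large this proves the theorem. ■

**Corollary 11** *Let $r=1$, $\kappa\ge4$, $N\ge p^2$ and $K_1p\log^2N\le b\le p^2$. For every division of the variables into $q\ge2$ sets,*
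$$c\,\frac{p^2\log N}{N^2}\le\inf\ \sup\ E[\delta^2(x,\hat\theta_1)]\le K\,\frac{p^2\log N}{N^2},$$
*where the infimum is over one-pass processes with $b$ bits and the supremum is over the laws satisfying H1 to H4.*

**Proof.** The assumptions give $\log^2N\le p/K_1$ and $\log(N/p)\ge\frac12\log N$. For $K_1$ large, Theorems 9 and 10 both apply. ■
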